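# The cost of monotonicity in linear preference learning models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Generalized Bradley–Terry models learn scores from comparisons, and use embeddings to score alternatives that were never compared. For some embeddings they are *monotone*: favoring an alternative never lowers its score. We ask how much the best monotone embedding can generalize. We prove that a monotone model with prior variance $\kappa$ needs $\tilde\Omega(M/\kappa)$ comparisons to tell $M$ alternatives apart, whatever its embedding. At bounded variance, one-hot encodings are therefore nearly as sample-efficient as any monotone embedding, and linear preferences on $D$ features can require $e^{\Omega(D)}$ comparisons.

We also determine, for every embedding and up to logarithmic factors, the least variance at which appended features make it monotone. For $A$ alternatives with $D$ bounded features, the worst case has exact order $1$, $\log A$ or $A^{1-2/D}$, according as $D=1$, $D=2$ or $D\ge3$. It follows that no continuous, strictly positive definite kernel on the plane is monotone.

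## 1 Introduction

Preference learning relies on embeddings to score many alternatives from few comparisons. Fageot, Blanchard, Bareilles and Hoang [6] observed that this can break monotonicity, even in linear models. They introduced linear Generalized Bradley–Terry (GBT) models and proved that they are monotone for *good* embeddings. These include *diffusion* embeddings, and in particular one-hot encodings.

Consider alternatives described by $D$ attributes with values in $\{-1,0,1\}$. A linear preference over these $3^D$ alternatives can be learned from a number of comparisons polynomial in $D$. But the natural embedding is not monotone when $D\geq 2$. A one-hot encoding is monotone, but it needs a comparison for each of its classes. One may hope for a better monotone embedding, perhaps obtained by appending well-chosen features to the natural ones. This leads to our question.

> *How much can the best monotone embedding generalize, and what does it cost to make a given embedding monotone?*

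**Contributions.** Our first contribution is a lower bound for all monotone embeddings, in any dimension. The number of comparisons, multiplied by the prior variance, must be nearly linear in the number of alternatives that the model tells apart (Theorem 1). So a one-hot encoding can imitate any monotone model of bounded variance (Corollary 1). The variance cannot be dropped from the bound: in the example above, a monotone model of exponential variance learns from polynomially many comparisons (Proposition 1).

Second, we study the cheapest way to make an embedding monotone by appending features. Up to logarithmic factors, its cost is a packing number of the embedding, and a diffusion embedding given by a semidefinite program attains it (Theorem 2).

Finally, for a fixed number of features, we find the worst-case cost up to constants (Theorem 3). Its divergence at two features excludes the usual kernels of Gaussian process preference learning [4] (Corollary 2).

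**Related works.** Without embeddings, monotonicity was proved in [14] for the Bradley–Terry model [3], and in [7] for GBT models. The closest work is [6]. Besides its sufficient conditions, it describes good embeddings with two alternatives or one feature. It also shows that a large identity block enforces the goodness inequality for any one fixed Laplacian. The weaker requirement that a score *difference* should increase holds for every embedding [2, 8]. Other axioms, such as Pareto optimality, are studied for parametric rewards in [10, 11]. We know of no earlier lower bound on the variance or sample size of monotone embeddings.

For graph Laplacian priors, degeneracy in dimension two and above is well known [13, 5], and the rates of Theorem 3 come from classical lattice resistances [12]. Our lower bounds must work without a graph, since a monotone embedding need not come from one. We borrow three standard devices: random Fourier features [15], averaging Plancherel's identity over directions [9], and a minimax argument over trees [1].

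**Paper structure.** Section 2 recalls the model. Section 3 states the results. Section 4 proves the lower bounds, Section 5 gives matching constructions, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Monotonicity of Linear GBT Models

### 2.1 Notations and model

Let $\mathcal A$ be a set of $A\ge2$ alternatives. An *embedding* is a matrix $x$ with columns $x_a$, $a\in\mathcal A$, and any number of rows. We write $X=x^Tx$, $u(a)=\langle u,x_a\rangle$ and $\theta_{a\ominus b}=\theta_a-\theta_b$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a subscript shows a dependence.

A *root law* $f$ is a symmetric probability distribution with finite exponential moments and support $\mathfrak R\ne\{0\}$. Its cumulant-generating function $\Phi$ is even and strictly convex, with $\Phi(0)=0$. The *binary* law is uniform on $\{-1,1\}$, and the *uniform* law is uniform on $[-1,1]$.

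A dataset $\mathbf D$ is a list of comparisons $(a,b,r)$ with $r\in\mathfrak R$. The learned scores are $\theta^*(\mathbf D)=x^T\beta^*(\mathbf D)$, where $\beta^*(\mathbf D)$ minimizes

$$\tfrac12\|\beta\|^2+\sum_{(a,b,r)\in\mathbf D}\Big[\Phi\big(\beta(a)-\beta(b)\big)-r\big(\beta(a)-\beta(b)\big)\Big].\tag{1}$$

The model of [6] also has a scale $\sigma$ and a Laplacian prior $L$. Replacing $x$ by $(\sigma^{-2}I+xLx^T)^{-1/2}x$ reduces it to (1). Then $\|x_a\|^2$ is the prior variance of the score of $a$, and we call

$$\kappa(x)=\max_a\|x_a\|^2$$

the *variance* of $x$.

**Definition 1 (Monotonicity [6]).** An embedding is *monotone* if $\theta^*_a$ never decreases when a comparison involving $a$ is changed in favor of $a$, or when a comparison $(a,b,\max\mathfrak R)$ is appended.

### 2.2 Good embeddings

Give each unordered pair of alternatives a weight $y_{ab}\in[0,\infty]$. Let $G_yv$ be the minimizer of

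$$\tfrac12\|\beta\|^2+\tfrac12\sum_{\{a,b\}}y_{ab}\big(\beta(a)-\beta(b)\big)^2-\langle\beta,v\rangle .$$

An infinite weight *ties* $a$ and $b$, that is, it imposes $\beta(a)=\beta(b)$. For finite weights with Laplacian $Y$, we have $G_y=(I+xYx^T)^{-1}$. The general case is a limit of this one. If all weights are $0$ or $\infty$, then $G_y$ is an orthogonal projection.

An embedding is *good* [6, Definition 7] if, for all finite weights,

$$\langle x_a-x_b,\,G_yx_a\rangle\ge0\quad\text{for all }a,b.\tag{2}$$

Good embeddings are monotone [6, Theorem 3]. A *super-Laplacian* is a symmetric matrix with nonpositive off-diagonal entries and positive row sums. A *diffusion embedding* is one for which $(X+\lambda I)^{-1}$ is super-Laplacian for all $\lambda>0$. This holds when $X^{-1}$ is super-Laplacian, and it implies goodness [6, Sections 3.2 and 4.3].

**Lemma 1.** *For any root law, the following are equivalent:*

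1. *$x$ is monotone;*
2. *(2) holds for all weights in $\{0,\infty\}$;*
3. *(2) holds for all weights in $[0,\infty]$;*
4. *$x$ is good.*

*Proof.* See Appendix A. ∎

Since $x^TG_yx=(I+XY)^{-1}X$, goodness depends only on $X$. It is preserved by limits, by rescaling and by deleting alternatives. Moreover,

$$x\text{ good}\ \Longrightarrow\ G_y^{1/2}x\text{ good}.\tag{3}$$

Indeed, for finite $y$, condition (2) for $G_y^{1/2}x$ with weights $y'$ is condition (2) for $x$ with weights $y+y'$. Infinite weights follow by taking limits.

## 3 The Cost of Monotonicity

### 3.1 Learning with a monotone embedding

In this subsection the root law is binary or uniform.

**Theorem 1 (Comparisons and variance).** *Let $x$ be monotone, and let $\mathbf D$ be any random dataset of at most $N$ comparisons. Suppose that $M\ge2$ alternatives pairwise satisfy $\mathbb E\,\theta^*_{a\ominus b}(\mathbf D)^2\ge\varepsilon^2$. Then*

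$$N\,\kappa(x)\ \ge\ c\,\frac{\varepsilon^2M}{\log^5M}.$$

*Proof.* Here $\Phi'(t)$ is $\tanh t$ or $\coth t-1/t$, so $\Phi'(t)\ge1-1/t$ for $t>0$. Pairing the optimality condition of (1) with $\beta^*$ gives

$$\|\beta^*\|^2=\sum_{(a,b,r)\in\mathbf D}\big(r-\Phi'(\theta^*_{a\ominus b})\big)\,\theta^*_{a\ominus b}\le N.$$

Now apply Theorem 4 of Section 4 to the random vector $\beta^*$. ∎

The bound is sharp up to the logarithm. Take orthonormal $x_a$, and compare each alternative once, with a random sign, to an alternative embedded at $0$.

To interpret the theorem, let the true scores $\theta^\dagger$ be random, and draw each comparison of $a$ and $b$ from the law proportional to $e^{r\theta^\dagger_{a\ominus b}}\,df(r)$. An embedding *reaches accuracy $\varepsilon$ with $N$ comparisons* if the pairs can be chosen, possibly adaptively, so that

$$\mathbb E\big(\theta^*_{a\ominus b}-\theta^\dagger_{a\ominus b}\big)^2\le\varepsilon^2\quad\text{for all }a,b.$$

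**Corollary 1 (One-hot encodings suffice).** *Let $\theta^\dagger$ have any distribution on $[-1,1]^A$. Suppose that a monotone embedding of variance $\kappa$ reaches accuracy $\varepsilon$ with $N$ comparisons. Then some one-hot encoding, with one reference class embedded at $0$, is monotone and reaches accuracy $5\varepsilon$ with at most $C\kappa N\varepsilon^{-4}\log^5A$ comparisons.*

*Proof.* See Appendix B. ∎

### 3.2 Making an embedding monotone

**Definition 2 (Repair).** A *repair* of $x$ is a monotone embedding $\tilde x$ obtained by appending rows to $x$. Let $\operatorname{cost}(x)$ be the infimum of $\kappa(\tilde x)$ over all repairs. Let $\operatorname{cost}_\Delta(x)$ be the infimum over repairs whose Gram matrix has a super-Laplacian inverse.

Appending rows produces exactly the Gram matrices $\tilde X\succeq X$. For positive definite $\Delta$, the relation $\Delta^{-1}\succeq X$ is equivalent to $x\Delta x^T\preceq I$. Hence $\operatorname{cost}_\Delta(x)$ is the infimum of $\kappa$ subject to

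$$\Delta\text{ super-Laplacian},\qquad x\Delta x^T\preceq I,\qquad \Delta\succeq\kappa^{-1}e_ae_a^T\ \text{ for all }a.\tag{4}$$

This is a semidefinite program in $(\Delta,\kappa^{-1})$.

**Definition 3 (Packing energy).** Let $\mathcal E(x)$ be the supremum of $\varepsilon^2M$ over all $\varepsilon\geq0$ and $M\ge2$ with the following property: for some matrix $F$ of Frobenius norm at most $1$, there are $M$ points among $0$ and the $Fx_a$ at pairwise distance at least $\varepsilon$.

**Theorem 2 (Cost of any embedding).** *Every embedding satisfies*

$$c\,\frac{\mathcal E(x)}{\log^5A}\ \le\ \operatorname{cost}(x)\ \le\ \operatorname{cost}_\Delta(x)\ \le\ C\,\mathcal E(x)\log^2A.$$

In particular, every monotone embedding extends to a diffusion embedding whose variance is larger by a factor at most $C\log^7A$.

**Theorem 3 (Cost of $D$ features).** *Fix $D$. Up to factors depending only on $D$,*

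$$\sup_{x\in[0,1]^{D\times A}}\operatorname{cost}(x)\ \asymp\ \begin{cases}1&D=1,\\ \log A&D=2,\\ A^{1-2/D}&D\ge3.\end{cases}$$

*The same holds for $\operatorname{cost}_\Delta$.*

*Proof of Theorems 2 and 3.* The lower bounds are in Sections 4.3 and 4.4. The upper bounds are in Section 5. ∎

**Corollary 2 (Kernels).** *Let $k(a,b)=\langle x_a,x_b\rangle$ be a continuous kernel on $[0,1]^2$, with features in a Hilbert space, and let $s\ge0$. Suppose that on every finite subset, the Gram matrix $(k(a,b))+s^2I$ is that of a monotone embedding. Then $x_a=x_b$ for two points $a,b$ on opposite sides of the square.*

*Proof.* See Appendix C. ∎

So the Gaussian, Laplace and Matérn kernels all fail in dimension at least two, for every bandwidth and every fixed identity block.

### 3.3 Example: linear preferences on a cube

Let $\mathcal A=\{-1,0,1\}^D$ and $\theta^\dagger_a=\langle\gamma,a\rangle/\sqrt D$, with $\gamma$ uniform on $\{-1,1\}^D$. Take the binary or uniform root law. We have $\mathbb E(\theta^\dagger_{a\ominus b})^2=\|a-b\|^2/D$.

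By Hoeffding's inequality and a greedy choice, $\{-1,1\}^D$ contains at least $e^{D/8}$ points at pairwise Hamming distance at least $D/4$. By Theorem 1, a monotone embedding needs $N\kappa\ge c\,e^{D/8}/D^5$ to reach accuracy $1/2$. Using all $A=3^D$ alternatives, it needs $N\kappa\ge cA/D^6$ to reach accuracy $1/(2\sqrt D)$.

The last bound can be met, up to powers of $D$, by spending variance instead of comparisons. Call $H=\{\pm e_1,\dots,\pm e_D\}\subset\mathcal A$ the *anchors*. For $b\notin H\cup\{0\}$, let $H_b=\{-b_ie_i:b_i\ne0\}$. Given orthonormal vectors $(\xi_a)_{a\ne0}$ and $s\ge0$, set

$$x_0=0,\qquad x_j=\xi_j\ \ (j\in H),\qquad x_b=s\,\xi_b-\sum_{j\in H_b}\xi_j.$$

**Proposition 1.** *This embedding has variance at most $s^2+D$. For every $s$ and every $\varepsilon\le1$, it reaches accuracy $\varepsilon$ with $CD^3/\varepsilon^2$ comparisons. It is monotone if $s^2\ge AD(D+1)^2$.*

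*Proof.* See Appendix B. ∎

## 4 The proof

When $X^{-1}$ is super-Laplacian, the regularizer is a sum over the edges of a graph, and lower bounds can be proved edge by edge. For general good embeddings we need a substitute. Section 4.1 splits any score vector into step-like pieces. Section 4.2 shows that the steps force high frequencies in the embedding. Sections 4.3 and 4.4 show that high frequencies in many directions require a large variance.

Throughout this section, $x$ is good.

### 4.1 Splitting scores into steps

Let $K(\beta)$ be the convex cone generated by the vectors $x_a-x_b$ with $\beta(a)\ge\beta(b)$.

**Lemma 2.** *If $v-\beta\in K(\beta)$, then $\beta=G_yv$ for some weights in $[0,\infty]$.*

*Proof.* Write $v-\beta=\sum\lambda_{ab}(x_a-x_b)$ with $\lambda_{ab}\ge0$, summing over pairs with $\beta(a)\ge\beta(b)$. Tie the pairs with $\beta(a)=\beta(b)$. When $\beta(a)>\beta(b)$, put $y_{ab}=\lambda_{ab}/(\beta(a)-\beta(b))$. Then $\beta$ satisfies the ties, and the gradient at $\beta$ of the finite part of the objective is a combination of tied differences. So $\beta$ is the minimizer. ∎

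**Lemma 3 (Four points).** *Let $z_1,\dots,z_4$ be columns of $x$, not necessarily distinct. Put $\delta_i=z_i-z_{i+1}$ and $\ell=\delta_2-\delta_1-\delta_3$. Then $\langle\ell,\delta_1\rangle$ and $\langle\ell,\delta_3\rangle$ are not both positive.*

*Proof.* Let $o$ be the point of least norm in the affine hull of the $z_i$. It is orthogonal to their differences. Choose an affine basis among the $z_i$, and write $o=\sum\pi_iz_i$ with $\sum\pi_i=1$ and $\pi_i=0$ outside the basis.

We first show that $\pi\ge0$. This is clear for a one-point basis. Otherwise let $z_i,z_j$ be distinct basis points. Tie all basis points except $z_i$, and let $w=G_y(z_i-z_j)$. This is a nonzero combination of differences, so

$$0=\langle w,o\rangle=\langle w,z_j\rangle+\pi_i\|w\|^2.$$

Lemma 1 gives $\langle w,z_j\rangle\le0$, hence $\pi_i\ge0$.

Suppose now that both inner products are positive. Reversing the order of the four points exchanges them, so we may assume $q=\pi_3+\pi_4\ge1/2\geq\pi_1$. The vector $\beta=o+q\ell$ has positive inner products with $\delta_1$ and $\delta_3$. Since $z_2-o=-\pi_1\delta_1+q\delta_2+\pi_4\delta_3$, we get

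$$z_2-\beta=(q-\pi_1)\delta_1+(q+\pi_4)\delta_3\in K(\beta).$$

By Lemma 2, $\beta=G_yz_2$ for some $y$. Lemma 1 then gives $\langle\beta,\delta_1\rangle\le0$, a contradiction. ∎

Let $V$ be the span of all differences $x_a-x_b$, and fix $u\in V$. A *gap* of $u$ is an interval between two consecutive values of $u(\cdot)$. Write $K=K(u)$, and let $K^*$ be its dual cone in $V$. Thus $w\in K^*$ means that $w\in V$ and that $w(a)$ is a nondecreasing function of $u(a)$. We write $w[J]\ge0$ for its increase across a gap $J$.

**Lemma 4 (Splitting).** *For any set $\mathcal S$ of gaps, $u$ is a finite sum of vectors $w_i\in K^*$ such that $\langle w_i,w_j\rangle\ge0$ for all $i,j$, and*

$$\sum_{J\in\mathcal S}w_i[J]\ \le\ 4\max_{J\in\mathcal S}w_i[J]\quad\text{for all }i.\tag{5}$$

*The maximum over the empty set is taken to be $0$.*

*Proof.* We induct on the number of gaps. If $|\mathcal S|\le2$, take the single piece $u$. Otherwise choose columns $z_1,z_2$ at the upper and lower ends of the highest gap in $\mathcal S$. Choose $z_3,z_4$ at the upper and lower ends of the lowest one. Define $\delta_i$ and $\ell$ as in Lemma 3.

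We claim that some nonzero $w\in K\cap K^*$ has $\langle w,\ell\rangle\le0$. If not, then by compactness $\ell-\eta u$ lies in $(K\cap K^*)^*$ for some $\eta>0$. The cones are polyhedral, so this dual cone equals $K^*+K$. Hence there is $\beta\in\eta u+K^*$ with $\ell-\beta\in K\subseteq K(\beta)$. By Lemma 2, $\beta=G_y\ell$ for some $y$. Therefore

$$\langle G_y^{1/2}\ell,\,G_y^{1/2}\delta_i\rangle=\langle\beta,\delta_i\rangle\ge\eta\langle u,\delta_i\rangle>0\qquad(i=1,3).$$

This contradicts Lemma 3 for the embedding $G_y^{1/2}x$, which is good by (3). The claim follows.

This $w$ satisfies (5), because

$$\sum_{J\in\mathcal S}w[J]\le\langle w,\delta_1+\delta_2+\delta_3\rangle\le2\langle w,\delta_1\rangle+2\langle w,\delta_3\rangle.$$

As a nonzero element of $K^*$, it increases across some gap. Scale it by the largest factor for which $u'=u-w$ remains in $K^*$. Then $u'$ has fewer gaps than $u$. Its gaps correspond to those $J$ with $u'[J]>0$.

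Apply the induction hypothesis to $u'$ and the surviving members of $\mathcal S$. The resulting pieces lie in $K^*$ and do not increase across the other gaps, so they satisfy (5). Their inner products with $w$ are nonnegative because $w\in K$. ∎

### 4.2 Steps force high frequencies

We use the convention $\hat g(\rho)=\int g(t)e^{-i\rho t}\,dt$, and write $|\cdot|$ for Lebesgue measure.

**Lemma 5.** *Let $R^2\ge\kappa(x)$, $\|u\|\le1$, $0<h\le R$ and $0<\rho_0\le1/h$. Let $m\ge0$ and $z$ be bounded measurable functions on $\mathbb R$ such that*

$$z(t)\in\operatorname{conv}\{x_a:|u(a)-t|\le h\}\quad\text{whenever }m(t)>0.$$

*Put $\Gamma=(mz,Rm)$. Then, for every $\nu>0$,*

$$\nu\,|\{m\ge\nu\}|\ \le\ C\Big(\frac1h\int_{|\rho|\ge\rho_0}\|\hat\Gamma(\rho)\|^2d\rho\Big)^{1/2}+Ch\rho_0\|m\|_1.$$

*Proof.* Fix a real even Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. Let $\varphi(t)=\rho_0\psi(\rho_0t)$, and write $E=\Gamma-\varphi*\Gamma=(E_1,Re)$. By Plancherel's identity, $\|E\|_2^2$ is at most the integral in the statement.

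Write $\nabla g(t)=g(t+3h)-g(t)$. Since $h\rho_0\le1$,

$$|\nabla\varphi(t)|\le Ch\rho_0^2(1+\rho_0|t|)^{-2}.\tag{6}$$

Split $\{t:m(t+3h)\ge\nu\}$ into $S_0$, where $m(t)=0$, and $S_1$, where $m(t)>0$.

*The set $S_0$.* The function $m$ vanishes outside $[-2R,2R]$, so $|S_0|\le4R$. On $S_0$ we have $\nu\le\nabla m=(\nabla\varphi)*m+\nabla e$. Integrating gives

$$\nu|S_0|\le Ch\rho_0\|m\|_1+4\sqrt R\,\|e\|_2\le Ch\rho_0\|m\|_1+4\|E\|_2/\sqrt h.$$

*The set $S_1$.* For $t\in S_1$, expanding $\nabla(mz)(t)-z(t)\nabla m(t)$ gives

$$m(t+3h)\,\nabla z(t)=P(t)+\int\nabla\varphi(t-t')\,m(t')\big(z(t')-z(t)\big)\,dt',\tag{7}$$

where $P=\nabla E_1-z\nabla e$. Note that $\|P(t)\|\le\sqrt2\,\|\nabla E(t)\|$.

Fix $t_0$, let $T=S_1\cap(t_0+5h\mathbb Z)$, and suppose $T$ is nonempty. For $t\in T$, let $I_t$ run from the largest value $u(a)\le t+h$ to the smallest value $u(a)\ge t+2h$. This interval has length at least $h$ and lies in $[t-h,t+4h]$. So the $I_t$ have disjoint interiors. Let $\mathcal S$ be the set of gaps that they contain.

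Projecting $u$ onto $V$ shifts all its values by one constant and does not increase its norm. Apply Lemma 4 to this projection. The pieces can be written $w_i(a)=\phi_i(u(a))$, with $\phi_i$ nondecreasing and piecewise linear, and $\sum_i\phi_i'\le1$ almost everywhere.

Choose $t_i\in T$ so that $I_{t_i}$ contains a gap attaining the maximum in (5). Then $\langle w_i,\nabla z(t_i)\rangle$ is at least this maximum. Summing (5) over $i$ yields

$$\sum_i m(t_i+3h)\,\langle w_i,\nabla z(t_i)\rangle\ \ge\ \tfrac14\nu h\,\#T.\tag{8}$$

We bound the left side using the two terms of (7).

For the first term, let $v_t=\sum_{i:t_i=t}w_i$. The pieces have nonnegative inner products, so $\sum_t\|v_t\|^2\le\|\sum_iw_i\|^2\le1$. Hence

$$\sum_i\langle w_i,P(t_i)\rangle\le\Big(2\sum_{t\in T}\|\nabla E(t)\|^2\Big)^{1/2}.$$

For the second term, fix $t'$ with $m(t')>0$. Since $\phi_i$ is nondecreasing,

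$$|\langle w_i,z(t')-z(t_i)\rangle|\le\int_{\min(t_i,t')-h}^{\max(t_i,t')+h}\phi_i'(s)\,ds.$$

On this interval, $1+\rho_0|s-t'|\le2(1+\rho_0|t_i-t'|)$. So (6) gives

$$\sum_i|\nabla\varphi(t_i-t')|\,|\langle w_i,z(t')-z(t_i)\rangle|\le C\int\frac{h\rho_0^2\sum_i\phi_i'(s)}{(1+\rho_0|s-t'|)^2}\,ds\le Ch\rho_0.$$

Combining these bounds with (8),

$$\tfrac14\nu h\,\#T\le\Big(2\sum_{t\in T}\|\nabla E(t)\|^2\Big)^{1/2}+Ch\rho_0\|m\|_1.$$

This also holds for empty $T$. Average over $t_0\in[0,5h)$ and use Jensen's inequality. We obtain $\nu|S_1|/20\le C\|E\|_2/\sqrt h+Ch\rho_0\|m\|_1$, which completes the proof. ∎

### 4.3 Separated alternatives

**Theorem 4 (Packing inequality).** *Let $x$ be good, and let $\beta$ be a square-integrable random vector. Suppose that $M\ge2$ alternatives pairwise satisfy $\mathbb E(\beta(a)-\beta(b))^2\ge\varepsilon^2>0$. Then*

$$\kappa(x)\,\mathbb E\|\beta\|^2\ \ge\ c\,\frac{\varepsilon^2M}{\log^5M}.$$

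*Proof.* Delete the other alternatives. Rescale $\beta$ and $\varepsilon$ so that $\mathbb E\|\beta\|^2=1/4$. With $R^2=\kappa(x)$, we then have $\varepsilon\le R$. Set

$$\lambda=1+\log M,\qquad\rho_0=\frac{\sqrt{2\log M}}{\varepsilon},\qquad h=\frac{c_0}{\lambda\rho_0},$$

where $c_0\le1$ is a small absolute constant. Then $h\le R$ and $h\rho_0\le1$.

Let $u$ be a centered Gaussian vector with covariance $\mathbb E\beta\beta^T$, and define

$$\Gamma(t)=\frac1{2h}\sum_{a:\,|u(a)-t|\le h}(x_a,R),\qquad\text{so that}\qquad\hat\Gamma(\rho)=\frac{\sin h\rho}{h\rho}\sum_a(x_a,R)\,e^{-i\rho u(a)}.$$

This $\Gamma$ has the form required by Lemma 5. Here $2h\,m(t)$ counts the terms of the sum, and $\|m\|_1=M$.

For $a\ne b$ and $|\rho|\ge\rho_0$, we have $0\le\mathbb E\,e^{i\rho(u(a)-u(b))}\le e^{-\rho^2\varepsilon^2/2}\le1/M$. Expanding the square gives

$$\mathbb E\int_{|\rho|\ge\rho_0}\|\hat\Gamma\|^2\le4R^2M\int\Big(\frac{\sin h\rho}{h\rho}\Big)^2d\rho=\frac{4\pi R^2M}{h}.$$

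By Markov's inequality, some realization has both $\|u\|\le1$ and an integral at most twice this bound. Fix it. Since $2hm$ takes values in $\{0,\dots,M\}$, Lemma 5 gives

$$M=\sum_{j=1}^M\frac1j\cdot\frac j{2h}\,\Big|\Big\{m\ge\frac j{2h}\Big\}\Big|\le C\lambda\,\frac{R\sqrt M}{h}+Cc_0M.$$

Choose $c_0$ so that the last term is at most $M/2$. Then $R^2\ge c\,h^2M/\lambda^2\ge c\,\varepsilon^2M/\log^5M$. ∎

*Proof of the lower bound in Theorem 2.* Let $\tilde x$ be a repair, and take $F,\varepsilon,M$ as in Definition 3. If $M=2$, then $\varepsilon^2\le4\kappa(\tilde x)$, which suffices. Otherwise at least $M-1\ge2$ of the separated points come from alternatives. Apply Theorem 4 to $\tilde x$ and $\beta=(F^Tg,0)$, where $g$ is a standard Gaussian vector. ∎

### 4.4 Features that fill a ball

When the features are evenly spread, no logarithm is lost.

**Proposition 2.** *Let $x$ be good, let $d\ge2$, and let $F$ be a linear map into $\mathbb R^d$ of operator norm at most $1$. Suppose that every point of some ball $B$ of radius $1$ is within $\varepsilon\le1/2$ of some $Fx_a$. Then*

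$$\kappa(x)\ \ge\ c_d\int_\varepsilon^{1/2}h^{1-d}\,dh.$$

*Proof.* Let $R^2=\kappa(x)$. The hypothesis forces $R\ge1/2$. For $v\in B$, let $a(v)$ be the first alternative with $\|Fx_a-v\|\le\varepsilon$. Set $g(v)=(x_{a(v)},R)$ on $B$, and $g=0$ elsewhere.

For a unit vector $\omega$, let $\Gamma(t)$ be the integral of $g$ over the hyperplane $\langle\omega,v\rangle=t$. Then $\hat\Gamma(\rho)=\hat g(\rho\omega)$. Lemma 5 applies with $u=F^T\omega$ and any $h\in[\varepsilon,1/2]$, with $m(t)$ the volume of the corresponding section of $B$.

Up to translation, $m$ depends only on $d$. Take $\nu=\frac12\max m$ and $\rho_0=c'_d/h$, with $c'_d$ small enough to absorb the last term of Lemma 5. This gives

$$\int_{|\rho|\ge c'_d/h}\|\hat g(\rho\omega)\|^2\,d\rho\ \ge\ c_d\,h.$$

Multiply by $h^{-d}$ and integrate over $h\in[\varepsilon,1/2]$. By Fubini's theorem,

$$\int_{\mathbb R}|\rho|^{d-1}\|\hat g(\rho\omega)\|^2\,d\rho\ \ge\ c_d\int_\varepsilon^{1/2}h^{1-d}\,dh.$$

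Finally, average over $\omega$. By Plancherel's identity, the left side becomes $C_d\|g\|_2^2\le C_dR^2$. ∎

*Proof of the lower bound in Theorem 3.* If $D=1$ or $A$ is bounded, use $\operatorname{cost}(x)\ge\kappa(x)$. Otherwise let $n=\lfloor A^{1/D}\rfloor$, and cut $[0,1]^D$ into $n^D$ equal cubes. Let the columns of $x$ include all their centers. For any repair $\tilde x$, apply Proposition 2 to $2\tilde x$, with $F$ the projection on the first $D$ coordinates and $\varepsilon=\sqrt D/n$. ∎

## 5 Matching constructions

### 5.1 Mixtures of trees

*Proof of the upper bound in Theorem 2.* Write $\mathcal E=\mathcal E(x)$. Taking $F$ of rank one shows that $\mathcal E\ge\kappa(x)$. We may assume $\mathcal E>0$. Add a root $0$ with $x_0=0$, and let $q=\lceil\log_4(A+1)\rceil$.

For a spanning tree $T$ of depth at most $q$, define an $A\times A$ matrix by

$$\theta^T\Delta_T\theta=\sum_{ab\in T}(\theta_a-\theta_b)^2,\qquad\theta_0=0.$$

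The Cauchy–Schwarz inequality along the path from $a$ to the root gives $\Delta_T\succeq q^{-1}e_ae_a^T$.

Fix $F$ of Frobenius norm $1$, and use the distances $\|Fx_a-Fx_b\|$. Choose nested sets $P_0\subseteq\dots\subseteq P_{q-1}$ containing the root, where $P_j$ is a maximal $2^{-j}\sqrt{\mathcal E}$-separated set. Let $P_q$ contain all vertices. Then $\#P_j\le4^j$ for every $j$, and $P_0=\{0\}$.

Attach each vertex of $P_{j+1}\setminus P_j$ to a nearest vertex of $P_j$. The resulting tree has depth at most $q$, and

$$\operatorname{tr}(F^TF\,x\Delta_Tx^T)\le\sum_{j<q}4^{j+1}\,4^{-j}\mathcal E=4q\mathcal E.$$

The matrices $F^TF$ range over all positive semidefinite matrices of trace $1$. By the minimax theorem, some convex combination $\bar\Delta$ of the $\Delta_T$ satisfies $x\bar\Delta x^T\preceq4q\mathcal E\,I$. Also $xx^T/A\preceq\mathcal E\,I$. Therefore

$$\Delta=\frac{\bar\Delta+I/A}{5q\mathcal E}$$

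satisfies (4) with $\kappa=5q^2\mathcal E$. ∎

### 5.2 Lattices

*Proof of the upper bound in Theorem 3.* Let $n=\lceil A^{1/D}\rceil$. Take the lattice graph on $\{0,1/n,\dots,1\}^D$. For each alternative, add a vertex at position $x_a$ and join it to a nearest lattice vertex. Let $W$ be the vertex set, $L$ the Laplacian with unit weights, and $p$ the matrix of positions.

There are at most $C_Dn^D$ edges, each of squared length at most $D/n^2$. So, for small $c_D$, the super-Laplacian

$$\Delta=c_D\big(n^{2-D}L+I/\#W\big)$$

satisfies $p\Delta p^T\preceq I$, that is, $\Delta^{-1}\succeq p^Tp$.

Let $\tilde X$ be the principal submatrix of $\Delta^{-1}$ indexed by the alternatives. Then $\tilde X\succeq X$. Its inverse is a Schur complement of a super-Laplacian, hence a super-Laplacian.

Let $\mathcal R$ be the largest effective resistance between two vertices. In a lattice box of side $n$, this quantity is $O(n)$ for $D=1$, $O(\log n)$ for $D=2$, and $O_D(1)$ for $D\ge3$ [12, Chapter 2]. The added vertices increase it by at most $2$.

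For any $\theta\in\mathbb R^W$, choose a vertex $v$ with $\theta_v^2\le\|\theta\|^2/\#W$. Then

$$\theta_a^2\le2\theta_v^2+2\mathcal R\,\theta^TL\theta\le C_D(1+n^{D-2}\mathcal R)\,\theta^T\Delta\theta.$$

Thus $\tilde X_{aa}\le C_D(1+n^{D-2}\mathcal R)$, which gives the three rates. ∎

## 6 Conclusion

A monotone linear GBT model pays, in comparisons or in prior variance, for every alternative that it tells apart. The constructions of [6] are therefore close to the limits of their model class. One-hot encodings nearly match the sample size of any monotone embedding of bounded variance, and diffusion embeddings give nearly the cheapest repairs.

**Limitations.** We do not claim that the logarithmic exponents in Theorems 1 and 2, or the power of $\varepsilon$ in Corollary 1, are optimal. The lower bounds concern linear GBT models, including their kernel versions. They do not cover non-quadratic regularizers or arbitrary algorithms. For instance, scoring each alternative only from comparisons that do not involve it is trivially monotone.

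## References

[1] N. Alon, R. Karp, D. Peleg, D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.*, 1995.

[2] G. Bareilles, J. Fageot, L.-N. Hoang, P. Blanchard, W. Bouaziz, S. Rouault, E.-M. El-Mhamdi. On monotonicity in AI alignment. arXiv:2506.08998.

[3] R. Bradley, M. Terry. Rank analysis of incomplete block designs: I. *Biometrika*, 1952.

[4] W. Chu, Z. Ghahramani. Preference learning with Gaussian processes. *ICML*, 2005.

[5] A. El Alaoui, X. Cheng, A. Ramdas, M. Wainwright, M. Jordan. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. *COLT*, 2016.

[6] J. Fageot, P. Blanchard, G. Bareilles, L.-N. Hoang. Generalizing while preserving monotonicity in comparison-based preference learning models. *NeurIPS*, 2025. arXiv:2506.08616.

[7] J. Fageot, S. Farhadkhani, L.-N. Hoang, O. Villemaud. Generalized Bradley–Terry models for score estimation from paired comparisons. *AAAI*, 2024.

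[8] J. Fageot, M. Grossglauser, L.-N. Hoang, M. Tacchi-Bénard, O. Villemaud. The benefits of diversity: combining comparisons and ratings for efficient scoring. arXiv:2602.08033.

[9] K. Falconer. Continuity properties of $k$-plane integrals and Besicovitch sets. *Math. Proc. Cambridge Philos. Soc.*, 1980.

[10] L. Ge, D. Halpern, E. Micha, A. Procaccia, I. Shapira, Y. Vorobeychik, J. Wu. Axioms for AI alignment from human feedback. arXiv:2405.14758.

[11] A. Hollender, S. Kraiczy. Enforcing axioms for AI alignment under loss-based rules. arXiv:2611.13369.

[12] R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[13] B. Nadler, N. Srebro, X. Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. *NIPS*, 2009.

[14] R. Noothigattu, D. Peters, A. Procaccia. Axioms for learning from pairwise comparisons. *NeurIPS*, 2020.

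[15] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

## A Proof of Lemma 1

*Statement 1 implies statement 2.* Fix a set of tied pairs, with projection $P=G_y$. Fix $a\ne b$ and a positive $r\in\mathfrak R$. Form a dataset containing $(a,b,r)$ and, for each tied pair, $n$ comparisons of value $r$ and $n$ of value $-r$. Let $\beta_n$ be the minimizer of (1).

Changing $(a,b,r)$ to $(a,b,-r)$ changes the minimizer to $-\beta_n$. So monotonicity gives $\beta_n(a)\ge0$.

Each tied pair contributes $2n\Phi$ of its score difference, and $\Phi$ is positive away from $0$. The minimal loss is at most $0$, so the $\beta_n$ are bounded and their tied differences tend to $0$. Hence they converge to the minimizer $\beta$ of the remaining loss on the range of $P$.

Its optimality condition reads $\beta=\lambda P(x_a-x_b)$, where

$$\lambda=r-\Phi'\big(\lambda\|P(x_a-x_b)\|^2\big).$$

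This forces $\lambda>0$. Thus $\beta(a)\ge0$ is the inequality (2).

*Statement 2 implies statement 3.* Vary one weight $t$, belonging to a pair with difference $\delta$. Let $G$ be the operator at $t=0$. By the Sherman–Morrison formula, the operator at $t$ is

$$G-\frac{t}{1+t\langle\delta,G\delta\rangle}\,(G\delta)(G\delta)^T,$$

with the limit taken at $t=\infty$. So the left side of (2) is a monotone function of $t\in[0,\infty]$. We can therefore move each weight in turn to $0$ or $\infty$ without increasing it.

Statement 3 contains statement 4, and statement 4 implies statement 1 by [6, Theorem 3]. ∎

## B Proofs of Corollary 1 and Proposition 1

Both proofs use a scalar estimate. Suppose that a difference $t\in[-2,2]$ is compared $n$ times, with mean outcome $\bar r$, and that its estimate solves $\hat t/n+\Phi'(\hat t)=\bar r$. Then

$$\mathbb E(\hat t-t)^2\le C/n.\tag{9}$$

To see this, let $c_0=\min_{[-3,3]}\Phi''>0$ and $\zeta=\bar r-\Phi'(t)-t/n$. Since $\mathbb E\bar r=\Phi'(t)$, we have $\mathbb E\zeta^2\le5/n$. If $|\zeta|\le c_0$, then $|\hat t-t|\le|\zeta|/c_0$. The opposite event has probability at most $Ce^{-cn}$ by Hoeffding's inequality, and $|\hat t|\le n$ always. This proves (9).

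*Proof of Corollary 1.* Choose a maximal $2\varepsilon$-separated set $a_0,\dots,a_{M-1}$ for the distance $(\mathbb E(\theta^\dagger_{a\ominus b})^2)^{1/2}$. If $M=1$, zero scores suffice. Otherwise $\varepsilon\le1$, and the learned scores of these alternatives are $\varepsilon$-separated in $L^2$. Theorem 1 gives $M\le C\kappa N\varepsilon^{-2}\log^5A$.

Put each alternative in the class of a nearest $a_j$. Embed class $0$ at $0$, and class $j\ge1$ at $e_j$. Then $(X+\lambda I)^{-1}$ is block diagonal. The reference block is $I/\lambda$, and any other class of size $p$ has the block $\lambda^{-1}(I-\mathbf 1\mathbf 1^T/(p+\lambda))$. So this is a diffusion embedding.

Compare each $a_j$ with $a_0$ exactly $n$ times. The loss separates over coordinates. By (9), every score difference has $L^2$ error at most $4\varepsilon+C/\sqrt n$. Take $n=\lceil C^2/\varepsilon^2\rceil$. ∎

*Proof of Proposition 1.* The variance bound is immediate. Compare each anchor with $0$ exactly $n$ times. The loss separates over coordinates, and both the learned and the true scores satisfy $\theta_b=-\sum_{j\in H_b}\theta_j$. By (9), every score difference has $L^2$ error at most $CD/\sqrt n$. This gives the sample bound.

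For monotonicity we check statement 2 of Lemma 1. The ties partition $\mathcal A$ into blocks. Let $P=G_y$, and let $B$ be the block of $a$. If $0\in B$, then $Px_a=0$ and (2) holds.

Otherwise, $Px_a/\|Px_a\|^2$ is the vector of least norm that respects the ties and gives $a$ the score $1$. Its scores $\theta$ therefore minimize

$$Q(\theta)=\sum_{j\in H}\theta_j^2+\frac1{s^2}\sum_{b\notin H\cup\{0\}}\Big(\theta_b+\sum_{j\in H_b}\theta_j\Big)^2$$

among vectors that are constant on blocks, with $\theta_0=0$ and $\theta_a=1$. We must show that $\theta\le1$ everywhere.

Comparing with the indicator of $B$ gives

$$\sum_{j\in H\setminus B}\theta_j^2\le A(D+1)^2/s^2\le1/D.$$

So every anchor has score at most $1$. By the Cauchy–Schwarz inequality, also $-\sum_{j\in H_b}\theta_j\le1$ for every $b$. On a block that contains neither $0$, nor $a$, nor an anchor, the optimal value is an average of these last quantities. Hence $\theta\le1$. ∎

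## C Proof of Corollary 2

*Removing the identity block.* Fix a finite set with Gram matrix $X=(k(a,b))$. Replace each point $a$ by $n$ distinct points that tend to $a$. In the limit, the embedding with columns $(x_a,s\,e_{a,j})$, $j\le n$, is good. Tie the $n$ copies of each point. By (3), the Gram matrix $X+(s^2/n)I$ is good. Letting $n\to\infty$ shows that $X$ is good.

*Planar projections.* The set $Z=\{x_a:a\in[0,1]^2\}$ is compact. Suppose that an orthogonal projection of $Z$ onto a plane contains a disc of radius $\tau$. Apply Proposition 2 to finite subsets of $Z/\tau$. This gives

$$\max_a\|x_a\|^2\ge c\,\tau^2\log\frac1{2\varepsilon}\quad\text{for every }\varepsilon\le1/2,$$

which is impossible. So every planar projection of $Z$ is compact and nowhere dense.

*A cover of the square.* Fix $\eta>0$. Choose $n\geq2$ orthonormal vectors whose span comes within $\eta$ of every point of $Z$, and use them as coordinates. Let $Z_{ij}$ be the projection of $Z$ onto coordinates $i$ and $j$, and let $\tau=\eta/\sqrt n$.

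Each set $Z_{ij}+\tau\mathbb Z^2$ is closed and nowhere dense. So some $t\in\mathbb R^n$ has $(t_i,t_j)\notin Z_{ij}+\tau\mathbb Z^2$ for all $i<j$. The coordinate vector of any $x_a$ then lies on at most one hyperplane of the grid $t+\tau\mathbb Z^n$, and hence in at most two of its closed cubes.

The preimages of these cubes form a finite closed cover of the square in which no three sets meet. Lebesgue's covering theorem states that some set of such a cover meets two opposite sides. This gives points $a,b$ on opposite sides with $\|x_a-x_b\|\le3\eta$. Let $\eta\to0$ and use compactness. ∎
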